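# On Markov stick-breaking representations of normalized inverse Gaussian and Poisson–Kingman priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stick-breaking representation of the normalized inverse Gaussian process due to Favaro, Lijoi and Prünster, the conditional law of each fraction involves all the earlier ones. We show that the atoms can be listed in another order, in which the fractions form a first-order, time-inhomogeneous Markov chain. One sequence of transition kernels serves for all values of the mass parameter. The truncation error is almost surely asymptotic to the smallest possible one, which is $2/\pi$ times that of the size-biased order. The Markov representation extends to Poisson–Kingman priors with a lower semicontinuous tilting function and a positive continuous Lévy density $\rho$ such that $z\rho(z)\to\infty$ as $z\downarrow0$. A Gibbs-type prior of index $\sigma\in(0,1)$ has a Markov representation if and only if its mixing law has a lower semicontinuous density. For the normalized inverse Gaussian process, no order of the atoms makes the fractions $m$-dependent. The kernels are constructed recursively and are not in closed form.

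*Key words and phrases:* Bayesian nonparametrics; Gibbs-type prior; Markov stick-breaking process; Normalized inverse Gaussian process; Poisson–Kingman distribution; Truncation error.

## 1 Introduction

### 1.1 Stick-breaking priors and their dependence structure

Many priors in Bayesian nonparametrics are built by breaking a stick of unit length. Given $(0,1)$-valued random variables $(V_i)_{i\ge1}$, called fractions, put

$$
p_j=V_j\prod_{i<j}(1-V_i),\qquad R_n=\prod_{i\le n}(1-V_i)=1-\sum_{j\le n}p_j. \tag{1}
$$

Let $(Y_j)_{j\geq1}$ be independent and identically distributed from a non-atomic $P_0$, and independent of the fractions. We call $(V_i)_{i\geq1}$ a *stick-breaking representation* of a random probability measure $P$ if $\sum_jp_j\delta_{Y_j}$ has the law of $P$. Equivalently, the decreasing rearrangement $p_{(1)}\ge p_{(2)}\ge\cdots$ of the weights is distributed as the ranked masses of $P$. A prior therefore has many representations, since its atoms may be listed in any order. Two features distinguish them: the dependence among the fractions, and the mass $R_n$ lost by truncating after $n$ terms.

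The Dirichlet and Pitman–Yor processes have representations with independent beta fractions [19, 15], on which widely used samplers are based [10]. The main result of this paper is that the normalized inverse Gaussian process [13], along with a large class of other priors, has a representation with Markov fractions and nearly minimal truncation error.

### 1.2 Earlier work and motivation

Favaro, Lijoi and Prünster [5, Proposition 1.1] obtained an explicit representation of the normalized inverse Gaussian process N-IG$_{c,P_0}$. Given the past, $V_i$ has a normalized generalized inverse Gaussian law with parameters $c^2/\prod_{j<i}(1-V_j)$ and $-i/2$. This result was extended to homogeneous normalized random measures with independent increments in [4], to mixtures of normalized generalized gamma processes in [11], and to $\sigma$-stable Poisson–Kingman priors with rational $\sigma$ in [6]. Cerquetti [3] recently gave simpler descriptions of the inverse Gaussian case, based on [1] and [11]. All of these use the size-biased order, whose general theory is due to Perman, Pitman and Yor [15].

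In that order the dependence cannot be simplified. Pitman [16] showed that independent size-biased fractions essentially characterize the Pitman–Yor family. Gil-Leyva, Lijoi, Mena and Prünster [8] introduced *Markov stick-breaking processes*, whose fractions form a possibly inhomogeneous Markov chain. Their Theorem 2.6 shows that Markov size-biased fractions again force a Pitman–Yor process if, for instance, $(V_1,V_2)$ has a positive density. In particular, the fractions of [5] are not Markov.

These characterizations leave other orders open. The decreasing order, which underlies the Ferguson–Klass series [7], minimizes $R_n$, and for the Pitman–Yor process its fractions are Markov [18]. We know of no earlier Markov representation of the normalized inverse Gaussian process. We obtain one by inserting a sparse sequence of very small atoms into the decreasing order. Removing a small atom perturbs the subsequent fractions slightly, and this perturbation can be chosen so that each fraction records all the relevant information about the past.

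The construction repeatedly subtracts product-form minorants from a density, in the spirit of Nummelin's splitting [14]. The idea of deleting a point of a Poisson process so as to leave a prescribed law appears, in a different setting, in [2].

### 1.3 The Markov stick-breaking representation

Let $\rho$ be a Lévy density such that

$$
\rho \text{ is continuous and positive on }(0,\infty),\qquad \int_0^\infty (1\wedge z)\rho(z)\,dz<\infty,\qquad \lim_{z\downarrow0}z\rho(z)=\infty. \tag{2}
$$

Denote by $\Pi$ the law of the ranked points $x=(x_1\ge x_2\ge\cdots)$ of a Poisson process with intensity $\rho$, and put $|x|=\sum_jx_j$. A *tilting function* is a function $h:(0,\infty)\to[0,\infty]$ with $\int h(|x|)\,\Pi(dx)=1$. The Poisson–Kingman prior $\mathrm{PK}(\rho,h)$ of [17] has ranked masses $x/|x|$, where $x$ has law $h(|x|)\Pi(dx)$.

The choice $h=1$ gives a homogeneous normalized random measure with independent increments. The stable density $\rho_\sigma(z)=\sigma z^{-1-\sigma}$, with $\sigma\in(0,1)$, satisfies (2). Combined with $h(t)\propto e^{-\lambda t}$, $\lambda>0$, it gives the normalized generalized gamma process. Rescaling the jumps of the inverse Gaussian measure shows that

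$$
\text{N-IG}_{c,P_0}=\mathrm{PK}(\rho_{1/2},h_c),\qquad h_c(t)=\exp(c-c^2t/\pi). \tag{3}
$$

**Theorem 1.1** *Let $\rho$ satisfy (2), and let $(a_n)_{n\geq1}$ be positive integers tending to infinity, however slowly. There are Markov kernels $\psi_1,\psi_2,\dots$ on $(0,1)$, depending only on $\rho$ and $(a_n)$, with the following property. For every lower semicontinuous tilting function $h$ there is a law $\mu_h$ such that the Markov chain*

$$
V_1\sim\mu_h,\qquad (V_{i+1}\mid V_1,\dots,V_i)\sim\psi_i(V_i,\,\cdot\,)
$$

*is a stick-breaking representation of $\mathrm{PK}(\rho,h)$. Moreover, almost surely, for all large $n$ the weights $p_1,\dots,p_n$ include the $n-a_n$ largest weights.*

Write $R_n^*=\sum_{j>n}p_{(j)}$ for the smallest truncation error attainable with $n$ atoms.

**Corollary 1.2** *For every $c>0$, the process N-IG$_{c,P_0}$ has a first-order Markov stick-breaking representation, whose transition kernels do not depend on $c$. With $T=\lim_j\{j^2p_{(j)}\}^{-1}$, it satisfies*

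$$
\lim_n nR_n=\lim_n nR_n^*=1/T\qquad\text{almost surely}.
$$

*In the representation of [5], instead, $nR_n\to\pi/(2T)$ almost surely.*

The last result shows that neither the hypothesis on $h$ nor the Markov conclusion can be improved in the obvious way. Recall that a Gibbs-type prior of index $\sigma\in(0,1)$ is obtained by taking $\rho=\rho_\sigma$, conditioning on $|x|=t$, and mixing over $t$ with an arbitrary law $\gamma$ on $(0,\infty)$ [9, 17].

**Theorem 1.3** *Let $\sigma\in(0,1)$.*

*(i) A Gibbs-type prior of index $\sigma$ has a stick-breaking representation that is a Markov chain of some finite order if and only if its mixing law $\gamma$ has a lower semicontinuous density. In that case order one suffices.*

*(ii) Let $h(t)\propto e^{-\lambda t}$ with $\lambda>0$. There is no stick-breaking representation of $\mathrm{PK}(\rho_\sigma,h)$ in which every $V_k$ is independent of $(V_j)_{j>l_k}$ for some integer $l_k$. In particular, N-IG$_{c,P_0}$ has no $m$-dependent representation, for any $m$.*

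Section 2 contains the proofs.

## 2 Background, auxiliary results and proofs

### 2.1 Stable Poisson–Kingman priors

Corollary 1.2 and Theorem 1.3 use three known facts about a Gibbs-type prior of index $\sigma\in(0,1)$ and mixing law $\gamma$. We state them in our normalization of $\rho_\sigma$.

(F1) The total mass $T\sim\gamma$ is a function of the ranked masses: $j^{1/\sigma}p_{(j)}\to1/T$ almost surely [17, Proposition 13].

(F2) Given $T=t$, the first $n$ size-biased weights have a joint Lebesgue density [15, Theorem 2.1].

(F3) If $\sigma=1/2$, then in size-biased order $R_n=\ell/(\ell+Z_1+\dots+Z_n)$. Here $\ell=\pi/(2T)$, and the $Z_i$ are independent $\chi_1^2$ variables, independent of $T$ [1, Corollary 5], [17, Proposition 14].

### 2.2 Inserting atoms

Let $\rho$ satisfy (2). Denote by $\mathcal S$ the space of summable non-increasing sequences of positive numbers, with the $\ell^1$ metric. Write $x^{(j)}$ for $x$ with its $j$th entry deleted. The distance between $x$ and $x^{(j)}$ is $x_j$, and the maps $x\mapsto x_j$, $x\mapsto x^{(j)}$ and $x\mapsto|x|$ are continuous.

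It is convenient to replace a fraction $v$ by $u=(1-v)/v\in(0,\infty)$. Let $I_u(y)$ be obtained from $y\in\mathcal S$ by inserting an atom of size $|y|/u$. The new atom carries the fraction $1/(1+u)$ of the new total mass, and $(u,y)\mapsto I_u(y)$ is continuous. For nonnegative functions $\varphi$ on $(0,\infty)$ and $G$ on $\mathcal S$, define

$$
A_\varphi G(x)=\sum_{j\ge1}\frac{u_j\varphi(u_j)}{x_j\rho(x_j)}\,G(x^{(j)}),\qquad u_j=\frac{|x|-x_j}{x_j}. \tag{4}
$$

**Lemma 2.1** *The image of $\varphi(u)du\otimes G(y)\Pi(dy)$ under $(u,y)\mapsto I_u(y)$ has $\Pi$-density $A_\varphi G$. If $\varphi$ is continuous with compact support and $G$ is continuous, then $A_\varphi G$ is continuous.*

*Proof.* The substitution $z=|y|/u$ turns $du$ into $\{u/(z\rho(z))\}\rho(z)dz$. The first claim then follows from the Mecke formula [12, Chapter 4],

$$
\iint\Psi(z,y)\rho(z)\,dz\,\Pi(dy)=\int\sum_j\Psi(x_j,x^{(j)})\,\Pi(dx),\qquad \Psi\geq0.
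$$

For the second claim, $u_j\ge j-1$, so only boundedly many terms in (4) are nonzero. $\square$

Fix $m\ge0$. For $u\in(0,\infty)^m$, let $\Lambda(u,y)=I_{u_1}\cdots I_{u_m}(y)$, and let $z_i$ be the atom inserted by $I_{u_i}$. Put

$$
q(u,y)=\prod_{i=1}^m\frac{z_i\rho(z_i)}{u_i},\qquad \Omega=\{(u,y):z_1>\dots>z_m>y_1\}.
$$

The function $q$ is positive and continuous, and $\Omega$ is open. Deleting the $m$ largest atoms in decreasing order gives the continuous map

$$
\Theta(x)=\big(\theta_1(x),\dots,\theta_m(x),(x_{m+1},x_{m+2},\dots)\big),\qquad\theta_i(x)=\frac1{x_i}\sum_{l>i}x_l.
$$

We have $\Lambda\circ\Theta=\mathrm{id}$ on $\mathcal S$ and $\Theta\circ\Lambda=\mathrm{id}$ on $\Omega$. Since ties are $\Pi$-null, iterating the Mecke formula gives

$$
\int F\,d\Pi=\int_\Omega F(\Lambda(u,y))\,q(u,y)\,du\,\Pi(dy),\qquad F\geq0. \tag{5}
$$

Suppose that the function $(u,y)\mapsto G(y)\prod_{i=1}^m\varphi_i(u_i)$ vanishes outside $\Omega$. When (4) is iterated, only the term that deletes the $m$ largest atoms in decreasing order can be nonzero. Hence

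$$
A_{\varphi_1}\cdots A_{\varphi_m}G(x)=\frac{G(y)\prod_{i=1}^m\varphi_i(u_i)}{q(u,y)},\qquad (u,y)=\Theta(x). \tag{6}
$$

For $m=0$ we understand that $\Omega=\mathcal S$, that $q=1$, and that $\Lambda$ and $\Theta$ are the identity.

### 2.3 Approximation by blocks of independent fractions

An *$m$-block* is a tuple $(\varphi_0,\dots,\varphi_m;G)$ with the following properties:

- each $\varphi_i$ is a continuous probability density with compact support in $(0,\infty)$;
- $G\ge0$ is continuous and $\Pi$-integrable;
- $G(y)\prod_{i=1}^m\varphi_i(u_i)$ vanishes outside $\Omega$.

The *density* of the block is the continuous function $Q=A_{\varphi_0}\cdots A_{\varphi_m}G$. A block describes the removal of one atom, followed by the $m$ largest remaining ones, in such a way that the $m+1$ fractions and the remainder are independent.

The next lemma is the core of the argument. Its essential point is that different blocks use disjoint sets of values at every position.

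**Lemma 2.2** *Let $m\ge0$ and $\varepsilon,L>0$. Let $(F_s)$ be a countable family of nonnegative lower semicontinuous functions on $\mathcal S$ with $\sum_s\int F_s\,d\Pi\le1$. There are finitely many $m$-blocks, indexed by $\alpha$, each assigned to one $s$ (written $\alpha\to s$), such that:*

*(a) $\sum_{\alpha\to s}Q_\alpha\le F_s$ everywhere, for every $s$;*

*(b) $\sum_s\int(F_s-\sum_{\alpha\to s}Q_\alpha)\,d\Pi\le\varepsilon$;*

*(c) for each $i=0,\dots,m$, the supports of the $\varphi_{\alpha,i}$ are pairwise disjoint as $\alpha$ varies, and those of the $\varphi_{\alpha,0}$ lie in $(L,\infty)$.*

*Proof.* We may assume that $\varepsilon<1$, and it suffices to obtain (b) with $5\varepsilon$ in place of $\varepsilon$.

*Step 1: product approximation.* Discard all but finitely many $s$, losing mass at most $\varepsilon$. The function $1_\Omega\,q\,(F_s\circ\Lambda)$ is lower semicontinuous, and hence is an increasing limit of nonnegative continuous functions. By (5), we can choose continuous $\Phi_s$ with $0\le\Phi_s\le1_\Omega\,q\,(F_s\circ\Lambda)$, losing at most a further $\varepsilon$ in total. Then $f_s=(\Phi_s/q)\circ\Theta$ is continuous and $f_s\le F_s$.

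Consider the tent functions

$$
\tau_{n,l}(r)=(1-|2^nr-l|)_+,\qquad 2\le l\le4^n. \tag{7}
$$

For fixed $n$, their sum is at most one, and it equals one on $[2^{1-n},2^n]$. Let $\alpha$ range over the pairs consisting of a retained index $s$ and a product $e_\alpha(u)=\prod_{i=1}^me_{\alpha,i}(u_i)$ of tents of level $n$. Put

$$
G_\alpha(y)=\min_{u\in\operatorname{supp}e_\alpha}\Phi_s(u,y).
$$

The $G_\alpha$ are continuous. The sum $\sum_{\alpha\to s}e_\alpha G_\alpha$ is at most $\Phi_s$ and tends to $\Phi_s$ pointwise as $n\to\infty$. By dominated convergence, we can fix $n$ so that at most a further $\varepsilon$ is lost.

Number the resulting indices $\alpha=1,\dots,N$, and put $H_\alpha=(e_\alpha G_\alpha/q)\circ\Theta$. Then

$$
\sum_{\alpha\to s}H_\alpha\le f_s. \tag{8}
$$

Moreover, for $\alpha\to s$,

$$
G_\alpha(y)>0,\ u\in\operatorname{supp}e_\alpha\quad\Longrightarrow\quad(u,y)\in\Omega\ \text{ and }\ f_s(\Lambda(u,y))>0. \tag{9}
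$$

*Step 2: separating the supports.* Let $b_\alpha$ be a continuous probability density with compact support in $(\alpha,\alpha+1)$, and put $B_\alpha(r)=rb_\alpha(r)$. Let $C_1,\dots,C_N$ be nonnegative continuous functions of period one and mean one, with pairwise disjoint supports. For $\eta\in(0,1)$ and an integer $K\ge2$, define

$$
\varphi_{\alpha,0}(r)=\eta\,b_\alpha(\eta r),\qquad\varphi_{\alpha,i}(r)=e_{\alpha,i}(r)\,C_\alpha(K^ir/\eta),\quad1\le i\le m.
$$

These functions satisfy (c) when $\eta<1/L$. For $i\geq1$ and fixed $K$, periodic averaging gives $\int\varphi_{\alpha,i}\to\int e_{\alpha,i}$ as $\eta\to0$. By (4) and (6), the continuous function $Q^\circ_\alpha=A_{\varphi_{\alpha,0}}\cdots A_{\varphi_{\alpha,m}}G_\alpha$ equals

$$
Q_\alpha^\circ(x)=\sum_j\frac{B_\alpha(\eta|x|/x_j-\eta)}{x_j\rho(x_j)}\,H_\alpha(x^{(j)})\prod_{i=1}^mC_\alpha\big(K^i\theta_i(x^{(j)})/\eta\big). \tag{10}
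$$

*Step 3: averaging over the small atoms.* For $y\in\mathcal S$, put

$$
M_\eta^y=\sum_j\frac{\delta_{y_j/\eta}}{y_j\rho(y_j)}.
$$

Let $g$ be continuous with compact support in $(0,\infty)$. Under $\Pi$, the variable $\int g\,dM_\eta^y$ has mean $\int g(\zeta)\,d\zeta/\zeta$ and variance

$$
\int\frac{g(\zeta)^2}{\eta\zeta\rho(\eta\zeta)}\,\frac{d\zeta}\zeta,
$$

which tends to zero as $\eta\to0$, by (2). A diagonal argument gives a sequence $\eta\to0$ along which $M_\eta^y\to d\zeta/\zeta$ vaguely, for $\Pi$-almost every $y$. From now on $\eta$ belongs to this sequence.

Fix such a $y$ and an index $\beta$. Write

$$
\bar x=\Lambda(u,y),\qquad x=I_{u_0}(\bar x),\qquad u\in\operatorname{supp}e_\beta,\quad u_0\in\operatorname{supp}\varphi_{\beta,0}. \tag{11}
$$

We claim that, for every $\alpha$,

$$
\lim_{K\to\infty}\ \limsup_{\eta\to0}\ \max_{u_0,u}\big|Q_\alpha^\circ(x)-H_\alpha(\bar x)\big|=0. \tag{12}
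$$

First fix $K$. The estimates that follow are uniform in $(u_0,u)$. The point $\bar x$ ranges over a compact set, and the atom $z_0=|\bar x|/u_0$ is at most $\eta|\bar x|$. A term of (10) can be nonzero only if $\zeta_j=x_j/\eta$ satisfies $|x|/\zeta_j-\eta\in(1,N+1)$. This confines $\zeta_j$ to a fixed compact subinterval of $(0,\infty)$.

For small $\eta$, therefore, $z_0$ and all the contributing $x_j$ are smaller than the atoms $z_1,\dots,z_m$ and $\bar x_1,\dots,\bar x_m$. It follows that $x_i=\bar x_i$ for $i\le m$, that $j>m$, and that

$$
\theta_i(x^{(j)})=\theta_i(x)-\eta\zeta_j/\bar x_i.
$$

Also $x^{(j)}$ lies within $O(\eta)$ of $\bar x$. Continuity of $H_\alpha$ and compactness give $H_\alpha(x^{(j)})=H_\alpha(\bar x)+o(1)$.

Put $\omega_i=K^i\theta_i(x)/\eta$ modulo one, and

$$
g(\zeta)=B_\alpha(|x|/\zeta-\eta)\prod_{i=1}^mC_\alpha(\omega_i-K^i\zeta/\bar x_i).
$$

The contributing atoms are atoms of $y$, together with possibly $z_0$. Thus (10) becomes

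$$
Q_\alpha^\circ(x)=\{H_\alpha(\bar x)+o(1)\}\left\{\int g\,dM_\eta^y+\frac{g(z_0/\eta)}{z_0\rho(z_0)}\right\}.
$$

The term containing $z_0$ tends to zero by (2). As $\eta$, $u_0$ and $u$ vary, the functions $g$ are uniformly bounded and equicontinuous, and they have a common compact support. Vague convergence is uniform over such a family. Hence

$$
Q_\alpha^\circ(x)=H_\alpha(\bar x)\int B_\alpha(|\bar x|/\zeta)\prod_{i=1}^mC_\alpha(\omega_i-K^i\zeta/\bar x_i)\,\frac{d\zeta}\zeta+o(1). \tag{13}
$$

Now let $K\to\infty$. Approximate $C_\alpha$ uniformly by trigonometric polynomials with constant term one. Each nonconstant term of the resulting product has a frequency $\sum_in_iK^i/\bar x_i$ in $\zeta$, where the integers $n_i$ are not all zero. This frequency tends to infinity in absolute value, uniformly in $\bar x$, because the nonzero term with the largest $i$ dominates.

The functions $\zeta\mapsto B_\alpha(|\bar x|/\zeta)/\zeta$ form a compact subset of $L^1$, on which the Riemann–Lebesgue lemma holds uniformly. So the integral in (13) converges, uniformly in $\bar x$ and in the phases $\omega_i$, to

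$$
\int B_\alpha(|\bar x|/\zeta)\,\frac{d\zeta}{\zeta}=\int b_\alpha(r)\,dr=1.
$$

This proves (12).

*Step 4: enforcing the domination.* For $\beta\to s$ and any $y\in\mathcal S$, with $x$ as in (11), define

$$
\Delta_\beta(y)=\min_{u_0,u}\Big\{f_s(x)-(1-\varepsilon)\sum_{\alpha\to s}Q_\alpha^\circ(x)\Big\}.
$$

For fixed $K$ and $\eta$, this is continuous in $y$.

Suppose that $G_\beta(y)>0$. By (9), $f_s(\bar x)$ is bounded away from zero, and $f_s(x)=f_s(\bar x)+o(1)$ uniformly as $\eta\to0$. By (8) and (12), for almost every such $y$ we have $\Delta_\beta(y)>0$ once $K$ is large and then $\eta$ is small. Dominated convergence yields

$$
\lim_{K\to\infty}\limsup_{\eta\to0}\int_{\{\Delta_\beta\le0\}}G_\beta\,d\Pi=0.
$$

Put

$$
\widehat G_\beta=(1-\varepsilon)\,G_\beta\min\{1,k(\Delta_\beta)_+\},\qquad Q_\beta=A_{\varphi_{\beta,0}}\cdots A_{\varphi_{\beta,m}}\widehat G_\beta .
$$

By Lemma 2.1, $Q_\beta$ has mass $\int\widehat G_\beta\,d\Pi\,\prod_i\int\varphi_{\beta,i}$. Choose $K$ large, then $\eta$ small, then $k$ large, so that the sum of these masses is at least

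$$
(1-\varepsilon)\sum_\beta\int e_\beta\,du\int G_\beta\,d\Pi-\varepsilon.
$$

Together with Step 1, this bounds the total loss by $5\varepsilon$.

To verify (a), suppose that $Q_\beta(x)>0$ for some $\beta\to s$. By (4), $x$ has the form (11) for some $y$ with $\Delta_\beta(y)>0$. Therefore

$$
\sum_{\alpha\to s}Q_\alpha(x)\le(1-\varepsilon)\sum_{\alpha\to s}Q_\alpha^\circ(x)<f_s(x)\le F_s(x).
$$

At every other $x$ the left side is zero. Finally, normalize the $\varphi_{\beta,i}$ and absorb the constants into $\widehat G_\beta$. By (9), the resulting tuples are $m$-blocks. $\square$

**Lemma 2.3** *Let $(F_s)$ and $L$ be as in Lemma 2.2. There is a countable family of $0$-blocks $(\varphi_\alpha;G_\alpha)$ such that $F_s=\sum_{\alpha\to s}A_{\varphi_\alpha}G_\alpha$ almost everywhere for every $s$, and the supports of the $\varphi_\alpha$ are pairwise disjoint subsets of $(L,\infty)$.*

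*Proof.* Apply Lemma 2.2 with $m=0$. The residuals $F_s-\sum_{\alpha\to s}Q_\alpha$ are nonnegative, and they are lower semicontinuous because the finitely many $Q_\alpha$ are continuous. Apply the lemma to them again, and continue. In the $n$th round, use $\varepsilon=2^{-n}$ and increase $L$ beyond all the supports already used. $\square$

### 2.4 Markov chains on a forest

Consider a forest with countable levels $0,1,2,\dots$. Each node $s$ carries a function $F_s\ge0$ of mass $w_s=\int F_s\,d\Pi\in(0,\infty)$. Each node above level zero also carries a probability density $\varphi_s$ on $(0,\infty)$. We call the forest *admissible* if the densities within each level have pairwise disjoint supports and, for every $s$,

$$
F_s=\sum_{r\text{ child of }s}A_{\varphi_r}F_r\qquad\Pi\text{-almost everywhere}. \tag{14}
$$

A node $r$ above level zero is *greedy* if $\varphi_r(u)F_r(y)>0$ implies $|y|/u>y_1$.

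By (14), the masses of the children of $s$ sum to $w_s$. Let $(S_k)_{k\geq0}$ start from a law $(\nu_s)$ on level zero and move from $s$ to a child $r$ with probability $w_r/w_s$. Given this chain, draw $U_k\sim\varphi_{S_k}$ independently for $k\geq1$, and put $V_k=1/(1+U_k)$. Let $g_n$ count the greedy nodes among $S_1,\dots,S_n$.

**Lemma 2.4** *For an admissible forest, $(V_k)_{k\geq1}$ is a Markov chain whose transition kernels do not depend on $(\nu_s)$. Suppose that $g_n\to\infty$ almost surely. Then the ranked weights are distributed as $X/|X|$, where $X$ has $\Pi$-density $\sum_s\nu_sF_s/w_s$. Moreover, almost surely, $p_1,\dots,p_n$ include the $g_n$ largest weights for every $n$.*

*Proof.* Since the supports within a level are disjoint, $U_k$ determines $S_k$. On $\{U_k\in\operatorname{supp}\varphi_s\}$, with $s$ in level $k$, the conditional density of $U_{k+1}$ given $U_1,\dots,U_k$ is

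$$
\sum_{r\text{ child of }s}\frac{w_r}{w_s}\,\varphi_r. \tag{15}
$$

This proves the first claim.

Fix $n$. Given all the variables above, draw $X_n$ with $\Pi$-density $F_{S_n}/w_{S_n}$, and put $X_{k-1}=I_{U_k}(X_k)$ for $k=n,\dots,1$. By Lemma 2.1, (14) and backward induction, $X_k$ has density $F_{S_k}/w_{S_k}$ given $S_0,\dots,S_k$ and $U_1,\dots,U_k$. In particular, $X_0$ has the law of $X$, whatever the value of $n$.

The atoms of $X_0/|X_0|$ are $p_1,\dots,p_n$ and those of $X_n/|X_0|$, and the latter have total mass $R_n$. If $k\leq n$ and $S_k$ is greedy, then $p_k$ exceeds every atom of $X_k/|X_0|$. Hence it exceeds $p_{k+1},\dots,p_n$ and every atom of $X_n/|X_0|$. Two consequences follow.

First, since $n$ is arbitrary, each weight chosen at a greedy node exceeds all later weights. So at least $g_n$ of the first $n$ weights exceed all weights with index above $n$, which proves the last claim.

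Second, the $g_n$ largest atoms of $X_0/|X_0|$ are among $p_1,\dots,p_n$. For every integer $g$ and every $\delta>0$, this gives

$$
\mathbb P(R_n>\delta)\le\mathbb P(g_n<g)+\mathbb P\big(\text{the atoms of }X/|X|\text{ after the first }g\text{ have mass}>\delta\big).
$$

Thus $R_n\to0$ in probability, and almost surely by monotonicity. The ranked weights lie within $\ell^1$-distance $2R_n$ of $X_0/|X_0|$. Letting $n\to\infty$ identifies their law. $\square$

### 2.5 Proofs of the main results

*Proof of Theorem 1.1.* We construct one admissible forest that serves for every $h$.

At level zero, take one node for each tent $\tau$ in (7) with $\int\tau(|x|)\Pi(dx)>0$. Let its function $F_s(x)$ be a positive multiple of $\tau(|x|)$, with the multiples chosen so that $\sum_sw_s=1$. Next choose integers $0=k_1<k_2<\cdots$ with $k_{j+1}-k_j\ge2$, and such that $a_n\ge2j$ whenever $j\geq2$ and $n>k_j$.

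Suppose that the forest has been built up to level $k_j$, and that the functions on that level are continuous with total mass one. Stage $j$ builds the next $m+1=k_{j+1}-k_j$ levels, as follows.

Apply Lemma 2.2 to the functions on level $k_j$, with this $m$ and with $\varepsilon=2^{-j}$. For each block $(\varphi_0,\dots,\varphi_m;G)$ assigned to $s$, attach to $s$ a path of $m+1$ nodes, which we call *regular*. For $i=0,\dots,m$, its node at level $k_j+1+i$ carries the density $\varphi_i$ and the function $A_{\varphi_{i+1}}\cdots A_{\varphi_m}G$. By the definition of $\Omega$, the last $m$ nodes of the path are greedy.

Let $L$ exceed the supports of all the densities in these finitely many blocks. Apply Lemma 2.3, with this $L$, to the lower semicontinuous residuals $F_s-\sum_{\alpha\to s}Q_\alpha$. Each resulting $0$-block $(\varphi;G)$ becomes a further child of the corresponding $s$, carrying $\varphi$ and $G$. Extend these new nodes to level $k_{j+1}$ by $m$ more applications of Lemma 2.3, one for each level and all with the same $L$. Delete any nodes of mass zero.

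Identity (14) holds by construction. Within a level, the regular nodes have disjoint supports in $(0,L)$, and the other nodes have disjoint supports in $(L,\infty)$. The functions on level $k_{j+1}$ are continuous with total mass one. So the induction continues and produces an admissible forest.

Start the chain from $\nu_s=w_s$. Then $\mathbb P(S_k=r)=w_r$ for every node $r$ of level $k$. By Lemma 2.2(b), the chain fails to follow a regular path at stage $j$ with probability at most $2^{-j}$. By the Borel–Cantelli lemma, there are almost surely only finitely many failures. All the $w_s$ are positive, so the same conclusion holds from every starting node, and hence from every initial law.

It follows that $g_n\to\infty$. Also, for some almost surely finite $D$ and for $k_j<n\le k_{j+1}$ with $j\ge2$,

$$
n-g_n\le j+D\le a_n/2+D.
$$

Thus $g_n\ge n-a_n$ for all large $n$.

Now let $h$ be a lower semicontinuous tilting function. The finite sums

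$$
\sum_l\min\Big\{n,\inf_{\operatorname{supp}\tau_{n,l}}h\Big\}\,\tau_{n,l}
$$

are bounded by $h$. They converge to $h$ pointwise, and therefore in $L^1$ for the law of $|x|$ under $\Pi$. Subtract one of them that lies within $1/2$ of $h$ in this norm. The residual is again nonnegative and lower semicontinuous, so we can repeat the operation with errors $1/4,1/8,\dots$. This gives coefficients $\nu_s\ge0$, indexed by level zero, with

$$
h(|x|)=\sum_s\nu_sF_s(x)/w_s\qquad\Pi\text{-almost everywhere}.
$$

Integration shows that $\sum_s\nu_s=1$. Lemma 2.4, applied with this initial law, proves the theorem. The kernels $\psi_i$ are the images of (15) under $u\mapsto1/(1+u)$. $\square$

*Proof of Corollary 1.2.* Apply Theorem 1.1 to (3), with $a_n=\lceil\sqrt n\,\rceil$. Almost surely, $R_n^*\le R_n\le R^*_{n-a_n}$ for all large $n$. By (F1), $nR_n^*\to1/T$, and so $nR_n\to1/T$. The representation of [5] is in size-biased order, so the last claim follows from (F3) and the strong law of large numbers. $\square$

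*Proof of Theorem 1.3.* Take any stick-breaking representation of a Gibbs-type prior of index $\sigma$. Define $T$ by (F1), and put $T_k=TR_k$. Deleting $k$ weights shifts the ranks of the others by at most $k$. Hence the limit in (F1), computed for the sequence $(p_j/R_k)_{j>k}$, is $1/T_k$. Consequently,

$$
T_k\text{ is a function of }(V_j)_{j>k}. \tag{16}
$$

(i) The positive stable density is continuous and strictly positive on $(0,\infty)$. A lower semicontinuous density of $\gamma$ therefore gives a lower semicontinuous tilting function, and Theorem 1.1 applies.

Conversely, suppose that the fractions are Markov of order $r\geq1$, and put $W=(V_2,\dots,V_{r+1})$. By (16), $V_1$ and $T_1$ are conditionally independent given $W$. Also,

$$
\log T=\log T_1-\log(1-V_1). \tag{17}
$$

Size-biased sampling selects every ordered tuple of distinct atoms with positive probability. So, given $T$, the law of $(p_1,\dots,p_{r+1})$ is absolutely continuous with respect to the law of the first $r+1$ size-biased weights. By (F2), the pair $(V_1,W)$ has a conditional density given $T$.

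In particular, $V_1$ has a conditional density given $W$, and (17) shows that $T$ has a density. Then $(T,V_1,W)$ has a joint density, so $T_1$ also has a conditional density given $W$.

By (17), the density of $\log T$ is a mixture, over $W$, of convolutions of two probability densities. Each such convolution is lower semicontinuous, being the increasing limit of the continuous convolutions of bounded truncations. Fatou's lemma shows that the mixture is lower semicontinuous as well. Hence $\gamma$ has a lower semicontinuous density.

(ii) Write $h(t)=Ce^{-\lambda t}$, so that $\mathbb P(T>t)\le Ce^{-\lambda t}$. Suppose that integers $l_k$ as in the statement exist. We may take $l_k\ge k$. By (16), $V_k$ is independent of $T_{l_k}$, and

$$
T\ge T_{k-1}\ge T_{l_k}/(1-V_k).
$$

Put $l=l_1$, and choose $v\in(0,1)$ with $\kappa=\mathbb P(V_1>v)>0$. Independence gives

$$
\mathbb P(T_l>t)\le\kappa^{-1}\,\mathbb P\{T>t/(1-v)\}\leq\kappa^{-1}Ce^{-\lambda t/(1-v)}. \tag{18}
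$$

Choose $\delta\in(0,1)$ such that $\mathbb P(T_{l_k}>\delta)\ge1/2$ for all $k\le l$. In the same way,

$$
\mathbb P\{1-V_k\le\delta/(2t)\}\le2\,\mathbb P(T>2t)\le2Ce^{-2\lambda t},\qquad k\le l. \tag{19}
$$

For $t>1$, let $E_t$ be the event that $Tp_{(1)}\in(t,t+1)$ and $T(1-p_{(1)})\le\delta/2$. On $E_t$, if the largest weight has index $k\le l$, then $1-V_k=T_k/T_{k-1}\le\delta/(2t)$. If its index exceeds $l$, then $T_l>t$. By (18) and (19), $\mathbb P(E_t)=O(e^{-\lambda't})$ for some $\lambda'>\lambda$.

On the other hand, $(Tp_{(j)})_{j\geq1}$ has law $h(|x|)\Pi(dx)$, and the Mecke formula gives

$$
\mathbb P(E_t)\ge Ce^{-\lambda(t+2)}\rho_\sigma(t+1)\,\Pi(|x|\le\delta/2).
$$

The last factor is positive, and $\rho_\sigma$ decays only polynomially. The two bounds contradict each other as $t\to\infty$. $\square$

## 3 Concluding remarks

Theorem 1.1 places the normalized inverse Gaussian and normalized generalized gamma processes within the class of Markov stick-breaking processes of [8]. The Markov characterization of the Pitman–Yor process given there thus depends essentially on the size-biased order. The class does not contain every Gibbs-type prior. By Theorem 1.3(i), it excludes a degenerate mixing law, and also the uniform law on a nowhere dense compact set of positive measure.

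The gain over [5] concerns dependence and truncation, and it has a cost. The transition densities (15) come from a recursive approximation, so for simulation the closed forms in [5, 3, 11] remain preferable. Moreover, the order is not size-biased, so formulas that require size-biased weights do not apply to it directly.

Two questions remain open. We do not know whether the normalized inverse Gaussian process has a time-homogeneous Markov representation. Also, the averaging in Lemma 2.2 uses the condition $z\rho(z)\to\infty$, so Theorem 1.1 does not cover Lévy densities that behave like that of the gamma process near the origin.
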